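# The Adaptivity Gap of Stochastic Monotone Submodular Maximization Is $\frac{e}{e-1}-\Theta(n^{-1/3})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider maximizing a monotone submodular function of $n$ independent non-negative random variables under a matroid constraint. Asadpour and Nazerzadeh proved that the adaptivity gap is at most $\frac{e}{e-1}$, and that this value is approached as the instance grows. We prove a strictly smaller bound for every $n$ and show that the improvement has the optimal order: the gap is $\frac{e}{e-1}-\Theta(n^{-1/3})$. For uniform and partition matroids of rank $k$, the gap is $\frac{e}{e-1}-\Theta(k^{-1/3})$, however many variables there are. If every feasible set contains at most $m$ non-zero variables in expectation, it is $\frac{e}{e-1}-\Theta(m^{-1/2})$.

## 1. Introduction

Submodular functions describe objectives with diminishing returns, such as the area watched by a set of sensors or the audience reached by a campaign. Matroids describe many of the accompanying constraints. A *uniform* matroid allows any set of at most $k$ elements, and a *partition* matroid allows at most one element from each of $k$ parts.

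Often the contribution of an element is random and is seen only after the element is selected. A decision maker who waits for each outcome can do better than one who selects everything at once, but waiting is costly. The main theorem of Asadpour and Nazerzadeh (2016) says that, under a matroid constraint, waiting gains a factor of at most $\frac{e}{e-1}$. Their matching example reaches this factor only in the limit. We determine how far below it an instance of a given size must stay.

### Setting

There are independent non-negative random variables $X_1,\dots,X_n$ and a monotone submodular function $f$ on $\mathbb R_+^n$. A policy selects an independent set of a matroid of rank $k$. It receives $f$ of the selected outcomes, with zeros in the other coordinates. An **adaptive** policy sees each outcome before its next selection, and a **non-adaptive** policy does not. The optimal values are $\mathrm{OPT_A}$ and $\mathrm{OPT_{NA}}$. The **adaptivity gap** of a class of instances is the supremum of $\mathrm{OPT_A}/\mathrm{OPT_{NA}}$ over the class. We write $\mu$ for the largest expected number of non-zero variables in a feasible set, so $\mu\le k\le n$.

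### Contributions

Table 1 lists our results. To our knowledge, the best previous upper bound in each row was $\frac{e}{e-1}$. The first row has the same hypotheses as the theorem of Asadpour and Nazerzadeh, and implies it.

**Table 1. Bounds on the adaptivity gap**

| Class of instances | Adaptivity gap | Result |
|---|---|---|
| Any matroid, $n$ variables | $\frac{e}{e-1}-\Theta(n^{-1/3})$ | Theorem 1(a) |
| Any matroid, $\mu\le m$ | $\frac{e}{e-1}-\Theta(m^{-1/2})$ | Theorem 1(b) |
| Uniform or partition matroid, rank $k$ | $\frac{e}{e-1}-\Theta(k^{-1/3})$ | Theorem 2 |
| Any matroid, rank $k$ | at most $\frac{e}{e-1}-\Omega(k^{-1/2})$ | Theorem 1(b) |

The known proof compares an adaptive policy with independent sampling at the same marginal probabilities. That comparison alone cannot give these rates. If the policy picks one of $n$ identical deterministic elements uniformly at random and $f$ is the maximum, independent sampling keeps only a fraction $1-(1-1/n)^n=1-1/e+O(1/n)$.

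We instead play two effects against each other. If much of a policy's value comes from a few unusually good outcomes, the number of these outcomes fluctuates. Reweighting the runs of the policy turns this fluctuation into a better non-adaptive solution. Otherwise the value comes from outcomes that are fairly likely, and a non-adaptive policy collects these more efficiently than the Poisson process in the known proof. The two gains balance at order $n^{-1/3}$.

Our bounds concern the best non-adaptive set. We do not claim that a set meeting them can be found in polynomial time. The constants are small and have not been optimized.

### Related Work

The bound of Asadpour and Nazerzadeh (2016) builds on the Poisson clock analysis and pipage rounding of Calinescu et al. (2007, 2011) and Vondrák (2007). We use both tools. One of our two tight examples is the coverage example that Asadpour and Nazerzadeh credit to Vondrák, with different parameters.

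Later work has mostly widened the class of constraints. Hellerstein et al. (2015) bounded the gap for binary outcomes in terms of the smallest outcome probability. Gupta et al. (2017) proved a bound of $3$ for prefix-closed constraints, and Bradac et al. (2019) obtained the tight value $2$. These last two papers run the adaptive policy on simulated outcomes, an idea that we also use. Qiu and Singla (2022) extended the bound $\frac{e}{e-1}$ to set systems that admit suitable negatively dependent distributions.

Constants better than $1-1/e$ are known for special objectives. Examples are the top-$k$ probing bounds of Epstein and Ma (2022) and the correlation gap bounds for matroid rank functions of Husić et al. (2024). Our results hold for all monotone submodular objectives.

Two further ideas come from deterministic submodular maximization. The slack between a Poisson clock and a single draw is exploited by the measured continuous greedy algorithm of Feldman et al. (2011). Tracking a time-scaled multilinear extension along a sequence of random swaps, as in Section 4, is the method of Ganz Rozenman et al. (2026).

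#### Organization

Section 2 fixes the model. Section 3 treats general matroids, and Section 4 treats uniform and partition matroids. Section 5 shows that our rank bounds need the outcomes to be ordered. Section 6 lists open questions. Routine proofs are in the appendix.

## 2. Model

The function $f:\mathbb R_+^n\to\mathbb R_+$ is Borel, non-decreasing, and satisfies
$$f(a\vee b)+f(a\wedge b)\le f(a)+f(b),$$
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. We assume $\mathbf E f(X_1,\dots,X_n)<\infty$. Write $f(a\mid z)=f(a\vee z)-f(z)$. Monotonicity and submodularity give
$$f(a\mid z)\ge f(a\mid z')\ \text{ for } z\le z',\qquad f(a\vee b\mid z)=f(a\mid z)+f(b\mid z\vee a)\le f(a\mid z)+f(b\mid z).\tag{1}$$

The constraint is a matroid $\mathcal M=([n],\mathcal I)$ of rank $k\ge1$. Let $\mathcal P(\mathcal M)$ be the convex hull of the vectors $\mathbf 1_S$ with $S\in\mathcal I$, and let
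$$\mu=\max_{S\in\mathcal I}\sum_{i\in S}\Pr[X_i>0].$$

**Definition 1 (Policies).** A policy selects distinct elements $i_1,i_2,\dots$ and eventually stops. Each decision may depend on private randomness and on the outcomes already seen. The selected set $P$ must belong to $\mathcal I$. Let $H_j$ be the vector of the first $j$ outcomes, with zeros elsewhere, and let $H$ be the final vector. The value of the policy is $\mathbf E f(H)$, and $\mathrm{OPT_A}$ is the supremum of these values.

**Definition 2 (Non-Adaptive Values).** $F(S)$ is the value of selecting the fixed set $S$, and $\mathrm{OPT_{NA}}=\max_{S\in\mathcal I}F(S)$. For $y\in[0,1]^n$, $F(y)$ is the value of selecting each $i$ independently with probability $y_i$.

We represent outcomes by their upper quantiles. For $u\in(0,1)$, put
$$Q_i(u)=\inf\{a\ge0:\Pr[X_i>a]\le u\},\qquad v_i(u)=Q_i(u)\mathbf 1_{\{i\}}.$$
The function $Q_i$ is non-increasing, and
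$$Q_i(u)>a\iff u<\Pr[X_i>a].\tag{2}$$
We may therefore take $X_i=Q_i(U_i)$, with $U_1,\dots,U_n$ independent and uniform on $(0,1)$. Small values of $U_i$ are good outcomes.

A *run* of a policy consists of its private randomness and the values $U_i$ for $i\in P$. Given the run before step $j$, the element $i_j$ is determined and $U_{i_j}$ is uniform. Sums over $j$ range over the steps actually taken.

## 3. The Adaptivity Gap for General Matroids

**Theorem 1 (Adaptivity Gap).** *Let $c=10^{-8}$. Every instance satisfies*

*(a)* $\ \mathrm{OPT_{NA}}\ge\left(1-\frac1e+c\,n^{-1/3}\right)\mathrm{OPT_A}$,

*(b)* $\ \mathrm{OPT_{NA}}\ge\left(1-\frac1e+c\,(1+\mu)^{-1/2}\right)\mathrm{OPT_A}$.

*Both bounds are tight up to the value of $c$. Thus the adaptivity gap is $\frac{e}{e-1}-\Theta(n^{-1/3})$ for instances with $n$ variables, and $\frac{e}{e-1}-\Theta(m^{-1/2})$ for instances with $\mu\le m$, where $m\ge1$.*

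We give the examples first. We then study a policy against which no fixed set does much better than $1-1/e$, and derive a contradiction.

### 3.1. Tight Examples: Stochastic Coverage

In both examples the variables take values in $\{0,1\}$, and each belongs to one *target*. The function $f$ is the sum, over targets, of the largest coordinate belonging to the target. It is monotone and submodular, and it counts the covered targets.

The first example has $m\le k$ targets with $k$ variables each. Every variable equals $1$ with probability $m/k$, so $\mu=m$. The constraint is either the uniform matroid of rank $k$, or the partition matroid whose $j$-th part contains the $j$-th variable of every target.

**Lemma 1.** *For either matroid, $\mathrm{OPT_{NA}}/\mathrm{OPT_A}\le1-\frac1e+\frac mk+\frac1{\sqrt m}$.*

This example has $mk$ variables, too many to match part (a). The second example saves variables by making later attempts on a target more reliable but scarcer. Let $L\ge2$. There are $L^2$ targets, each with one variable of every type $r\in\{1,\dots,L\}$, so $n=L^3$. A variable of type $r$ equals $1$ with probability $1-(1-1/r)^2$. A set is feasible if it has at most $r^2$ variables of each type $r$. This constraint is a direct sum of uniform matroids.

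**Lemma 2.** *For this instance, $\mathrm{OPT_{NA}}/\mathrm{OPT_A}\le1-\frac1e+\frac3{L-1}$.*

Both lemmas are proved in the appendix.

### 3.2. Bounds on the Optimal Non-Adaptive Policy

We use the following conventions through the end of Section 4. Variables that vanish almost surely are discarded. This changes neither optimum, does not increase $n$, $k$ or $\mu$, and preserves uniform and partition matroids. We assume $f(0)=0$, since a guarantee for $f-f(0)$ implies the same guarantee for $f$. We fix any policy of positive value and scale $f$ so that $\mathbf E f(H)=1$. Put
$$x_i=\Pr[i\in P],\qquad \varepsilon=\mathrm{OPT_{NA}}-\left(1-\tfrac1e\right).$$
Then $x\in\mathcal P(\mathcal M)$, and our task is to bound $\varepsilon$ from below.

The next lemma is the only earlier result that we use without proof.

**Lemma 3 (Asadpour and Nazerzadeh 2016, Lemmas 3 and 4; Calinescu et al. 2011).** *The set function $F$ is monotone and submodular, and $F(y)\le\mathrm{OPT_{NA}}$ for every $y\in\mathcal P(\mathcal M)$.*

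The rounding statement is given there for the base polytope. It extends to $\mathcal P(\mathcal M)$ by monotonicity.

Let $\nu$ be a finite measure on $[n]\times(0,1)$. Take a Poisson point process of intensity $\nu$, and let $Z(\nu)$ be the coordinatewise maximum of $v_i(u)$ over its points $(i,u)$, or $0$ if there are none. By superposition, $Z(\nu+\nu')$ has the law of $Z(\nu)\vee Z(\nu')$ with independent terms. Define
$$D_\nu(z)=\int f(v_i(u)\mid z)\,d\nu(i,u).$$
All measures below have $D_\nu(0)<\infty$. For $y\in\mathbb R_+^n$, let $\nu_y$ have density $y_i$ on $\{i\}\times(0,1)$.

**Lemma 4 (Poisson Clocks).** *Let $W$ be a random vector, independent of the point process, with $\mathbf Ef(W)<\infty$. Put $\phi(s)=\mathbf Ef(W\vee Z(s\nu))$.*

1. *We have $\phi'(s)=\mathbf E D_\nu(W\vee Z(s\nu))$.*
2. *If $D_\nu(z)\ge a-f(z)$ for all $z$, then $\phi(s)\ge e^{-s}\phi(0)+(1-e^{-s})a$.*
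3. *If $y\in\mathcal P(\mathcal M)$, then $\mathbf Ef(Z(\nu_y))\le1-\frac1e+\varepsilon$.*

This is the standard Poisson clock argument with a general intensity. The proof is in the appendix.

### 3.3. Bounds on the Adaptive Policy

A *weight* is a function $w$ of the run with $0\le w\le2$ and $\mathbf Ew=1$. It defines a measure $\nu^w$ by
$$\int g\,d\nu^w=\mathbf E\Big[w\sum_{i\in P}g(i,U_i)\Big].$$
The constant weight gives $\nu^1=\nu_x$. By (1),
$$D_{\nu^w}(z)\ge\mathbf E[w f(H\mid z)]\ge\mathbf E[wf(H)]-f(z).\tag{3}$$
Taking $w=1$ in Lemma 4, we get, for any independent $W$,
$$1-\mathbf Ef(W\vee Z(s\nu_x))\le e^{-s}\,(1-\mathbf Ef(W)).\tag{4}$$
With $W=0$ and $s=1$, this and part 3 of Lemma 4 recover the known bound $\varepsilon\ge0$.

We first show that, when $\varepsilon$ is small, reweighting the runs barely changes the value of the policy.

**Lemma 5 (Stability).** *For every $t\in[0,1]$ and every weight $w$,*
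$$\mathbf Ef(Z(t\nu_x))\le t+3\varepsilon,\qquad\mathbf E[wf(H)]\ge1-7\varepsilon.$$

*Proof.* Apply (4) with $W=Z(t\nu_x)$ and $s=1-t$. Part 3 of Lemma 4 gives $\frac1e-\varepsilon\le e^{t-1}(1-\mathbf Ef(W))$. Hence $\mathbf Ef(W)\le1-e^{-t}+e\varepsilon\le t+3\varepsilon$.

For the second claim, write $\mathbf E[wf(H)]=1-d$. The function $2-w$ is also a weight, and $\mathbf E[(2-w)f(H)]=1+d$. Moreover $\nu_x=\frac12\nu^w+\frac12\nu^{2-w}$. Add the two Poisson processes in this order, applying (3) and part 2 of Lemma 4 to each. With $\rho=1-e^{-1/2}$,
$$1-\tfrac1e+\varepsilon\ \ge\ \mathbf Ef(Z(\nu_x))\ \ge\ (1-\rho)\rho(1-d)+\rho(1+d)=1-\tfrac1e+\rho^2d.$$
Since $\rho^2>1/7$ and $\varepsilon\ge0$, we get $d\le7\varepsilon$. $\square$

Now choose *cutoffs* $p_i\in(0,0.9]$, and call the outcome of $i$ *high* if $U_i\le p_i$. The expected number of high outcomes in a run is
$$\kappa=\sum_ix_ip_i.$$
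Define
$$T_i(z)=\int_0^{p_i}f\big(v_i(u)\mid z\vee v_i(p_i)\big)\,du,\qquad R=\mathbf E\sum_jT_{i_j}(H_{j-1}).$$
Thus $R$ is the part of the policy's value that is earned by exceeding the levels $Q_i(p_i)$. Each $T_i$ is non-negative and, by (1), non-increasing in $z$.

The next lemma is the main step.

**Lemma 6 (High Outcomes Carry Little Value).** *For any cutoffs satisfying*
$$\varepsilon\sqrt{1+\kappa}\le10^{-6},\tag{5}$$
*we have $R\le0.1$.*

*Proof.* Let $t=1/40$ and $\eta=1/(40\sqrt{1+\kappa})$.

**Step 1: a weight that favors unlucky runs.** Define
$$\sigma_i(u)=\begin{cases}-1,&u\le p_i,\\ p_i/(1-p_i),&u>p_i.\end{cases}$$
Then $\int_0^1\sigma_i=0$, $|\sigma_i|\le9$, and $\int_0^1\sigma_i^2=p_i/(1-p_i)\le10p_i$. Starting from $w_0=1$, set
$$a_j=\mathbf 1\{|w_{j-1}-1|<\tfrac12\},\qquad w_j=w_{j-1}+\eta\,a_j\,\sigma_{i_j}(U_{i_j}).$$
This is a martingale that freezes once it is at distance at least $1/2$ from $1$. Its increments have size at most $9/40$, so its final value $w$ is a weight.

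Let $B$ be the event $|w-1|\ge1/2$. Outside $B$, all $a_j$ equal $1$. Martingale increments are orthogonal, so
$$\beta:=\Pr[B]\le4\,\mathbf E(w-1)^2\le40\eta^2\kappa\le\tfrac1{40}.$$
Applying Lemma 5 to the weight $1+\beta-\mathbf 1_B$ gives
$$\mathbf E[\mathbf 1_Bf(H)]\le\beta+7\varepsilon\le\tfrac1{40}+7\varepsilon.\tag{6}$$

**Step 2: the reweighted marginals.** Put
$$y_i=\mathbf E[w\mathbf 1\{i\in P\}],\qquad\alpha_i=\mathbf E\sum_ja_j\mathbf 1\{i_j=i\}.$$
The vector $y$ is an average of indicator vectors of independent sets. Hence $y\in\mathcal P(\mathcal M)$, and also $y\le2x$.

By the martingale property, $y_i=\mathbf E\sum_jw_{j-1}\mathbf 1\{i_j=i\}$. For the same reason, for every bounded $g$,
$$\int g\,d\nu^w=\mathbf E\sum_jw_j\,g(i_j,U_{i_j})=\sum_i\int_0^1\big(y_i+\eta\alpha_i\sigma_i(u)\big)g(i,u)\,du.$$
So $\nu_y-\nu^w$ has density $-\eta\alpha_i\sigma_i(u)$. The function $u\mapsto f(v_i(u)\mid z)$ is non-increasing, and therefore
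$$-\int_0^1\sigma_i(u)f(v_i(u)\mid z)\,du\ \ge\ \int_0^{p_i}\big[f(v_i(u)\mid z)-f(v_i(p_i)\mid z)\big]du=T_i(z).\tag{7}$$
Together with (3) and Lemma 5, this gives
$$D_{\nu_y}(z)\ge1-7\varepsilon-f(z)+\eta\sum_i\alpha_iT_i(z).\tag{8}$$

Let $Z=Z(t\nu_x)$ be independent of the run, and put $\Gamma=\mathbf E\sum_i\alpha_iT_i(Z)$. For $s\le t/2$ we have $s\nu_y\le t\nu_x$, so $Z(s\nu_y)$ can be coupled to lie below $Z$. By (8) and Lemma 4, the function $\phi(s)=\mathbf Ef(Z(s\nu_y))$ satisfies
$$\phi'(s)\ge1-7\varepsilon-\phi(s)+\eta\Gamma\,\mathbf 1\{s\le t/2\}.$$
Multiply by $e^s$, integrate over $[0,1]$, and use $\phi(1)\le1-\frac1e+\varepsilon$. We obtain
$$e-1+e\varepsilon\ge(e-1)(1-7\varepsilon)+\tfrac12\eta t\,\Gamma.$$
Since $8e-7<15$, assumption (5) yields
$$\Gamma\le\frac{30\varepsilon}{\eta t}=48000\,\varepsilon\sqrt{1+\kappa}\le0.048.\tag{9}$$

**Step 3: from $\Gamma$ to $R$.** Let $\bar v_i=v_i(\max\{U_i,p_i\})$ be the outcome of $i$ truncated at the level $Q_i(p_i)$. For a vector $z$, split the gain at step $j$ into two non-negative terms:
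$$g_j(z)=f(\bar v_{i_j}\mid z\vee H_{j-1}),\qquad h_j(z)=f\big(v_{i_j}(U_{i_j})\mid z\vee H_{j-1}\vee\bar v_{i_j}\big).$$
These telescope to $\sum_j(g_j(z)+h_j(z))=f(H\mid z)$, which lies between $f(H)-f(z)$ and $f(H)$. Since $g_j(z)\le g_j(0)$, it follows that
$$\sum_jh_j(0)\le f(z)+\sum_jh_j(z)\le f(z)+\sum_ja_jh_j(z)+\mathbf 1_Bf(H).\tag{10}$$

Given the run before step $j$, the mean of $h_j(z)$ is $T_{i_j}(z\vee H_{j-1})\le T_{i_j}(z)$. In particular $\mathbf E\sum_jh_j(0)=R$ and $\mathbf E\sum_ja_jh_j(Z)\le\Gamma$. Put $z=Z$ in (10) and take expectations. Lemma 5, (9) and (6) give
$$R\le\left(\tfrac1{40}+3\varepsilon\right)+0.048+\left(\tfrac1{40}+7\varepsilon\right)<0.1.\qquad\square$$

So the truncated outcomes keep most of the value. Not all of it can come from nearly certain outcomes, because a fixed set would collect those too. Define
$$H^\circ=\bigvee_{i\in P:\ p_i<0.9}\bar v_i.$$

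**Lemma 7.** *Under (5), $\mathbf Ef(H^\circ)\ge0.19$.*

*Proof.* By (1), $f(\bigvee_{i\in P}\bar v_i)\ge\sum_jg_j(0)$. The right side has mean $1-R\ge0.9$.

Let $J=\{i:p_i=0.9\}$, and let $S\subseteq J$ be independent. Each $i\in S$ has outcome at least $v_i(0.9)$ when $U_i\le0.9$. Adding the elements in index order and using (1), we get
$$F(S)\ge\sum_{i\in S}0.9\,f\Big(v_i(0.9)\,\Big|\bigvee_{l\in S,\,l<i}v_l(0.9)\Big)=0.9\,f\Big(\bigvee_{i\in S}v_i(0.9)\Big).$$
Apply this to each possible value of $P\cap J$. Since $\bar v_i\le v_i(0.9)$ for $i\in J$, every run satisfies
$$f\Big(\bigvee_{i\in P\cap J}\bar v_i\Big)\le\frac{\mathrm{OPT_{NA}}}{0.9}<0.71.$$
Subadditivity now gives $\mathbf Ef(H^\circ)\ge0.9-0.71$. $\square$

### 3.4. Proof of Theorem 1

**Part (b).** Take $p_i=\min\{0.9,\Pr[X_i>0]\}$. Then $\kappa=\mathbf E\sum_{i\in P}p_i\le\mu$. If $p_i<0.9$, then $Q_i(p_i)=0$ by (2), so $H^\circ=0$. By Lemma 7, condition (5) must fail. Hence
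$$\varepsilon>10^{-6}(1+\mu)^{-1/2}.\tag{11}$$

**Part (a).** Let $\lambda=n^{-1/3}$, and suppose that $\varepsilon<c\lambda$. Take $p_i=\min\{0.9,\lambda/x_i\}$, with $p_i=0.9$ when $x_i=0$. Then $\kappa\le n\lambda=n^{2/3}$, so (5) holds and Lemma 7 applies.

Restrict $\nu_x$ to the elements with $p_i<0.9$, and let $\nu^\circ$ be its image under $(i,u)\mapsto(i,\max\{u,p_i\})$. As in (3),
$$D_{\nu^\circ}(z)=\mathbf E\sum_{i\in P:\ p_i<0.9}f(\bar v_i\mid z)\ge\mathbf Ef(H^\circ)-f(z)\ge0.19-f(z).$$
Let $W=Z(\frac\lambda2\nu^\circ)$ be independent of $Z(\nu_x)$. Lemma 4 gives $\mathbf Ef(W)\ge0.19(1-e^{-\lambda/2})\ge0.07\lambda$. By (4),
$$\mathbf Ef(W\vee Z(\nu_x))\ge1-\frac1e+\frac\lambda{40}.\tag{12}$$

We claim that independent sampling with probabilities $x$ dominates even this enlarged process. Fix $i$ and $a\ge0$. Put $q=\Pr[X_i>a]$ and $\theta=x_iq$. Under independent sampling, coordinate $i$ exceeds $a$ with probability $\theta$.

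In $Z(\nu_x)$, the points that raise coordinate $i$ above $a$ have total intensity $\theta$. By (2), the corresponding intensity in $W$ is $\lambda\theta/2$ if $p_i<0.9$ and $q>p_i$, and is zero otherwise. In the first case $\lambda=x_ip_i<\theta$. So in all cases coordinate $i$ of $W\vee Z(\nu_x)$ exceeds $a$ with probability at most
$$1-e^{-\theta-\theta^2/2}\le\theta.$$
Both vectors have independent coordinates, which proves the claim. The left side of (12) is therefore at most $F(x)\le\mathrm{OPT_{NA}}$. This gives $\varepsilon\ge\lambda/40$, a contradiction.

**Tightness.** For (a) and $n\ge8$, use Lemma 2 with $L=\lfloor n^{1/3}\rfloor$, and add variables that are identically zero. For (b), use Lemma 1 with an integer $m$ and $k=m^2$. $\square$

## 4. Uniform and Partition Matroids

For the two most common constraints, the number of variables can be replaced by the rank.

**Theorem 2 (Uniform and Partition Matroids).** *If $\mathcal M$ is a uniform or partition matroid of rank $k$, then with $c=10^{-8}$,*
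$$\mathrm{OPT_{NA}}\ge\left(1-\tfrac1e+c\,k^{-1/3}\right)\mathrm{OPT_A}.$$
*For each of the two classes, the adaptivity gap at rank $k$ is $\frac{e}{e-1}-\Theta(k^{-1/3})$.*

Here all the $x_i$ may be tiny, so independent sampling may gain almost nothing over the Poisson process. Instead we simulate the policy and keep the elements whose simulated outcomes were high. The policy has already arranged for these elements to overlap little.

Give all elements the same cutoff $p$. Suppose that $[n]$ is divided into *classes* such that the policy never selects two elements of one class. We use the parts for a partition matroid, and singletons for a uniform matroid. A run can then be generated from one uniform variable $U_b$ for each class $b$, used for whichever element is selected there. Call $b$ *marked* if $U_b\le p$, whether or not the run visits it.

Let $S$ contain at most one element of each class. Its *update* $S'$ consists of the elements of $S$ in unmarked classes and the elements of $P$ in marked classes.

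**Lemma 8 (One Update).** *For $s\in(0,1]$ and $\tau=ps$,*
$$1-\mathbf EF(s\mathbf 1_{S'})\le(1-\tau)\big(1-F((1-p)s\mathbf 1_S)\big)+\tau^2R.$$

*Proof.* Independently of the run, select each element of $S$ with probability $s$ and draw fresh outcomes. Set the coordinates in marked classes to zero, and call the result $\Theta$. The marks are independent, so $\mathbf Ef(\Theta)=F((1-p)s\mathbf 1_S)$.

For each class $b$, draw an independent uniform variable $V_b$ and an independent Bernoulli variable $O_b$ of mean $s$. If the run selects $i(b)$ from $b$, put
$$A_b=v_{i(b)}(U_b),\qquad Y_b=\mathbf 1\{U_b\le p\}\,O_b\,v_{i(b)}(V_b).$$
Sums and maxima over $b$ below range over the visited classes. We have $H=\bigvee_bA_b$. With $Y=\bigvee_bY_b$, we also have $\mathbf Ef(\Theta\vee Y)=\mathbf EF(s\mathbf 1_{S'})$.

Let $A_{<b}$ and $Y_{<b}$ be the maxima over the classes visited before $b$. Let $\Theta^{-b}$ be $\Theta$ with class $b$ set to zero, and put
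$$K_b=\Theta^{-b}\vee A_{<b}\vee Y_{<b}.$$
Changing $(U_b,V_b,O_b)$ does not affect whether $b$ is visited, nor $i(b)$, $A_{<b}$ or $K_b$. Define $\Lambda=\mathbf E\sum_bf(A_b\mid K_b)$. Averaging over this triple in the term for $b$ gives
$$\mathbf E\sum_bf(Y_b\mid K_b)=\tau\Lambda,\qquad\mathbf E\sum_bf\big(Y_b\mid A_{<b}\vee v_{i(b)}(p)\big)=\tau R.\tag{13}$$

If $Y_b\ne0$, then $b$ is marked. In that case $\Theta=\Theta^{-b}$ and $A_b\ge v_{i(b)}(p)$. Telescoping in the order of the run and using (1), we obtain
$$f(Y\mid\Theta)=\sum_bf(Y_b\mid\Theta\vee Y_{<b})\ge\sum_bf(Y_b\mid K_b)$$
and
$$f(H\vee Y\mid\Theta)\le\sum_bf(A_b\vee Y_b\mid K_b)\le\sum_bf(A_b\mid K_b)+\sum_bf\big(Y_b\mid A_{<b}\vee v_{i(b)}(p)\big).$$
The left side of the last display is at least $f(H)-f(\Theta)$. By (13), $\Lambda\ge1-\mathbf Ef(\Theta)-\tau R$, and so
$$\mathbf Ef(\Theta\vee Y)\ge\mathbf Ef(\Theta)+\tau\Lambda\ge\mathbf Ef(\Theta)+\tau(1-\mathbf Ef(\Theta))-\tau^2R.\qquad\square$$

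Start from $S_0=\emptyset$, and obtain $S_l$ by updating $S_{l-1}$ with an independent run.

**Lemma 9 (Repeated Updates).** *If $R\le0.1$, then $\liminf_{N\to\infty}\mathbf EF(S_N)\ge1-\frac1e+\frac p{50}$.*

*Proof.* Put $\tau_j=p(1-p)^j$. Apply Lemma 8 to the $l$-th update with $s=(1-p)^{N-l}$, for $l=1,\dots,N$. This gives
$$1-\mathbf EF(S_N)\le\prod_{j=0}^{N-1}(1-\tau_j)+R\sum_{j=0}^{N-1}\tau_j^2.$$
We have $\sum_{j\ge0}\tau_j=1$ and $\delta:=\sum_{j\ge0}\tau_j^2=p/(2-p)\in[p/2,1]$. Since $1-\tau\le e^{-\tau-\tau^2/2}$, the limit of the right side is at most
$$e^{-1-\delta/2}+0.1\delta\le\frac{1-0.39\delta}{e}+0.1\delta\le\frac1e-0.04\delta\le\frac1e-\frac p{50}.\qquad\square$$

For a partition matroid, $S_N$ is always feasible. For a uniform matroid it may be slightly too large.

**Lemma 10.** *For a uniform matroid, $\mathbf EF(S_N)\le(1+k^{-1/2})\,\mathrm{OPT_{NA}}$.*

The proof is a variance calculation, given in the appendix.

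*Proof of Theorem 2.* If $k<10^6$, then (11) gives $\varepsilon>10^{-6}(2k)^{-1/2}>c\,k^{-1/3}$.

Let $k\ge10^6$, and suppose that $\varepsilon<c\,k^{-1/3}$. In particular $\mathrm{OPT_{NA}}<1$. Take $p=10k^{-1/3}\le0.1$. Then $\kappa\le pk$, so $\sqrt{1+\kappa}\le4k^{1/3}$ and (5) holds. Lemmas 6, 9 and 10 give, for either class of matroids,
$$\varepsilon\ge\frac p{50}-k^{-1/2}\ge0.1\,k^{-1/3},$$
a contradiction.

For tightness, Lemma 1 with $m=\lceil k^{2/3}\rceil$ gives a ratio of at most $1-\frac1e+3k^{-1/3}$. $\square$

## 5. Discussion: Unordered Outcomes

Inequality (7) uses the fact that the outcomes of each variable are ordered from best to worst. This is part of the model of Asadpour and Nazerzadeh. Hellerstein et al. (2015) and Bradac et al. (2019) also allow incomparable outcomes, and our rank bounds fail in that setting.

To see this, take $k$ targets and a partition matroid with parts $r=1,\dots,k$. Part $r$ has one variable for each set of $r$ targets, and this variable covers a uniformly random target of its set. An adaptive policy visits the parts in decreasing order and always chooses the set of uncovered targets. It covers all $k$ targets.

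Now consider a fixed feasible set. Call the negative logarithm of the probability that a target is missed its *hazard*. A variable in part $r\ge2$ adds hazard $\ln\frac r{r-1}\le\frac1{r-1}$ to each of $r$ targets. These parts therefore add at most $k+\ln k$ in total, while part $1$ covers at most one target. Jensen's inequality gives
$$\frac{\mathrm{OPT_{NA}}}{\mathrm{OPT_A}}\le1-e^{-1-(\ln k)/k}+\frac1k\le1-\frac1e+\frac{1+\ln k}k.$$
This excess over $1-1/e$ is of smaller order than $k^{-1/2}$.

## 6. Concluding Remarks

We have found the order of the distance between the adaptivity gap and $\frac{e}{e-1}$ in three cases: in terms of $n$ and of $\mu$ for all matroids, and in terms of the rank for uniform and partition matroids.

For arbitrary matroids of rank $k$, our results place this distance between $\Omega(k^{-1/2})$ and $O(k^{-1/3})$, and we do not know its order. Lemma 8 needs to know which element a new element will replace before its simulated outcome is drawn. A general matroid does not obviously provide such a rule. The leading constants in the three tight rates also remain open.

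## Appendix: Proofs

**Proof of Lemma 1.** Put $q=m/k$. At step $j$, select the $j$-th variable of an uncovered target, if there is one. This policy is feasible for both matroids. Its value is $\mathbf E\min\{m,B\}$, where $B$ is binomial with mean $m$ and variance at most $m$. Hence
$$\mathrm{OPT_A}\ge m-\tfrac12\mathbf E|B-m|\ge m-\tfrac12\sqrt m.$$

A fixed set with $k_a$ variables on target $a$ has value $\sum_a(1-(1-q)^{k_a})$. For $q<1$, concavity and $(1-q)^{1/q}\ge(1-q)/e$ give
$$\mathrm{OPT_{NA}}\le m\big(1-(1-q)^{1/q}\big)\le m\left(1-\tfrac1e+\tfrac qe\right).$$
The final bound is trivial for $q=1$. Divide, and use $(1-\frac1{2\sqrt m})^{-1}\le1+\frac1{\sqrt m}$. $\square$

**Proof of Lemma 2.** Put $q_r=1-(1-1/r)^2\le2/r$. The adaptive policy works in rounds $r=L,L-1,\dots,1$. Initially all targets are *live*. In round $r$, it selects the type-$r$ variables of as many live targets as the capacity $r^2$ allows. For each other live target, it flips a private coin with success probability $q_r$. A target stops being live when its selected variable or its coin succeeds.

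Each live target leaves in round $r$ with probability $q_r$, independently. So the number $B_r$ of live targets at the start of round $r$ is binomial, with mean
$$L^2\prod_{l=r+1}^L(1-1/l)^2=r^2$$
and variance at most $r^2$. Hence $\mathbf E(B_r-r^2)^+\le r/2$. Since $q_1=1$, a target ends uncovered only if it leaves through a coin. The expected number of such targets is $\sum_rq_r\,\mathbf E(B_r-r^2)^+\le L$. Thus $\mathrm{OPT_A}\ge L^2-L$.

Now fix a feasible set. It has at most one variable of type $1$, and removing it loses at most $1$. A variable of type $r\ge2$ adds hazard
$$2\ln\frac r{r-1}\le\frac1r+\frac1{r-1}$$
to its target. The total hazard is therefore at most
$$\sum_{r=2}^Lr^2\Big(\frac1r+\frac1{r-1}\Big)\le\sum_{r=2}^L(2r+2)\le L^2+3L.$$
By Jensen's inequality,
$$\mathrm{OPT_{NA}}\le1+L^2\big(1-e^{-1-3/L}\big)\le\left(1-\tfrac1e\right)L^2+2L.$$
Dividing by $L^2-L$ proves the lemma. $\square$

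**Proof of Lemma 4.** Let $|\nu|$ be the total mass of $\nu$, which we may assume positive. Let $b_r$ be the expected value of $f$ at the maximum of $W$ and $r$ independent vectors $v_i(u)$, with $(i,u)$ drawn from $\nu/|\nu|$. Then $\phi(s)=\mathbf E\,b_N$, where $N$ is Poisson with mean $s|\nu|$. By (1), $0\le b_{r+1}-b_r\le D_\nu(0)/|\nu|$. We may therefore differentiate the series term by term, which gives
$$\phi'(s)=|\nu|\,\mathbf E[b_{N+1}-b_N]=\mathbf ED_\nu(W\vee Z(s\nu)).$$
This is part 1. Part 2 follows by integrating $\phi'\ge a-\phi$.

For part 3, the coordinates of $Z(\nu_y)$ are independent. Coordinate $i$ exceeds $a$ with probability $1-e^{-y_i\Pr[X_i>a]}\le y_i\Pr[X_i>a]$. Monotonicity gives $\mathbf Ef(Z(\nu_y))\le F(y)$, and Lemma 3 finishes the proof. $\square$

**Proof of Lemma 10.** Let $P_l$ be the set selected in the $l$-th run, and let $\xi_i$ indicate that $i$ is marked in that run. Then
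$$|S_l|=(1-p)|S_{l-1}|+p|P_l|+M_l,\qquad M_l=\sum_{i\in P_l}(\xi_i-p)-\sum_{i\in S_{l-1}}(\xi_i-p).$$
Condition on the earlier runs. The first sum in $M_l$ is a martingale along the run, so it has mean zero and second moment at most $pk$. The second has mean zero and second moment at most $p|S_{l-1}|$. By induction $\mathbf E|S_l|\le k$, and hence $\mathbf EM_l^2\le4pk$.

Unrolling the recursion gives $|S_N|-k\le M:=\sum_{l=1}^N(1-p)^{N-l}M_l$. The $M_l$ are orthogonal, so
$$\mathbf EM=0,\qquad\mathbf EM^2\le\frac{4pk}{1-(1-p)^2}\le4k.$$
Thus $\mathbf E(|S_N|-k)^+\le\frac12\mathbf E|M|\le\sqrt k$.

If $|S|>k$, submodularity and $F(\emptyset)=0$ imply that a uniformly random $k$-subset of $S$ has expected value at least $kF(S)/|S|$. So every set $S$ satisfies
$$F(S)\le\mathrm{OPT_{NA}}\Big(1+\frac{(|S|-k)^+}k\Big).$$
Take $S=S_N$ and average. $\square$
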